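\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Stat}{\mathrm{States}}
\newcommand{\Agt}{\mathrm{Agt}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Mov}{\mathrm{Mov}}
\newcommand{\Tab}{\mathrm{Tab}}
\newcommand{\Succ}{\mathrm{Succ}}
\newcommand{\Susp}{\mathrm{Susp}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\last}{\mathrm{last}}
\newcommand{\Eve}{\textsf{Eve}}
\newcommand{\Adam}{\textsf{Adam}}
\newcommand{\calG}{\mathcal G}
\newcommand{\calH}{\mathcal H}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ER}{\ensuremath{\exists\mathbb R}}
\newcommand{\PSPACE}{\textsf{PSPACE}}
\newcommand{\EXPTIME}{\textsf{EXPTIME}}
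\newcommand{\ein}{\mathrm{in}}
\newcommand{\eout}{\mathrm{out}}
\newcommand{\referee}{\mathrm{ref}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\halt}{\mathsf{stop}}

\title{Almost-sure Nash equilibria\\ in concurrent games with invisible actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study randomised Nash equilibria in finite concurrent games, deterministic or stochastic, where strategies depend only on the visited states. We consider almost-sure equilibria; for win/lose objectives, these are the Nash equilibria in which every payoff is $0$ or $1$. We extend the suspect game of Bouyer, Brenguier, Markey and Ummels to this setting: a bet is placed against each suspect in each round, and a suspect is cleared when the gains are unbounded. The resulting turn-based game characterises almost-sure equilibria for all Borel preferences. We solve it for $\omega$-regular preferences. For explicit transition tables, and preferences given by circuits over reachability and B\"uchi objectives, the existence of an almost-sure equilibrium is \PSPACE-complete, with no restriction on memory. For B\"uchi objectives and any fixed number of at least three players, constrained existence is complete for the existential theory of the reals. Hardness holds on deterministic games, where the pure problem takes polynomial time, and it holds with a constant gap in the payoffs.
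\end{abstract}

\section{Introduction}

Games on graphs are a standard model for systems made of several interacting components. When each component has an objective of its own, the behaviours of interest are equilibria, and first of all Nash equilibria. An equilibrium is held together by threats: a player who abandons the agreed behaviour is punished by the others. But if the players move concurrently and observe only the states, they may not know whom to punish.

Bouyer, Brenguier, Markey and Ummels~\cite{BBMU15} solved this problem for pure strategies in deterministic games. The \emph{suspects} of a play are the players who could have produced it by deviating alone, and all of them must be punished at once. This yields a turn-based zero-sum game, the \emph{suspect game}. In their conclusion, they point out that it is unclear how to compute the suspects, or even define them, when strategies are randomised.

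The obvious candidate is the set of players who could have produced each prefix of the play with positive probability. This set is too large, as a player whom no prefix rules out may be ruled out by the statistics of the whole play. We therefore ask: \emph{who are the suspects of an infinite play under randomised strategies, and can we decide whether they can all be punished?}

\subsection*{Our contributions}

With arbitrary expected payoffs, the existence of a randomised equilibrium is undecidable~\cite{UW11,BMS14}. We study the direct counterpart of pure equilibria: the players' payoffs are almost surely constant, and almost surely no deviation improves on them. We call these \emph{almost-sure Nash equilibria}. Players randomise independently, and may use infinite memory and probabilities that tend to zero.

In Section~\ref{sec:suspect} we define the \emph{betting suspect game}. The player who proposes the moves also bets against each suspect. The suspects of a play are those against whom her gains stay bounded. The game involves no probabilistic choice, and it characterises almost-sure equilibria for all Borel preferences.

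This game has a continuum of moves and one real-valued counter per player. In Section~\ref{sec:regular} we solve it in polynomial space, for preferences given by circuits over reachability and B\"uchi objectives. The algorithm reduces the game to finitely many questions about single states. Each of them is a system of polynomial inequalities with infinitesimal weights.

In Section~\ref{sec:buchi} we show that real algebra cannot be avoided, even when the input contains no numbers. For three players with B\"uchi objectives on a deterministic game, constrained existence is complete for \ER, the class of problems reducible to the existential theory of the reals. Table~\ref{tab} compares the bounds with those for pure equilibria. To our knowledge, decidability was not known for any row of the last column.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{r||c|c}
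\hline
Preferences & Pure \cite{BBMU15} & Almost-sure\\
\hline
B\"uchi, fixed number $n\ge3$ of players & in \textsf{P} & \ER-c. (Thm.~\ref{thm:buchi})\\
Circuit objectives & \PSPACE-c. & \PSPACE-c. (Thm.~\ref{thm:main})\\
Ordered B\"uchi or reachability & in \PSPACE & in \PSPACE\ (Thm.~\ref{thm:main})\\
Det. Rabin automata & in \EXPTIME & in \EXPTIME\ (Cor.~\ref{cor:aut})\\
\hline
\end{tabular}
\caption{Complexity of constrained existence. The results for pure equilibria concern deterministic games. Ours hold both for deterministic and for stochastic games.}\label{tab}
\end{table}

\subsection*{Example}

The game of Figure~\ref{fig} has players $A$ and $B$, and a judge $J$. In state $q$, the judge picks $r\in\mathbb Z/3\mathbb Z$, while $A$ and $B$ each pick either $\halt$ or some $x\in\mathbb Z/3\mathbb Z$. If both stop, the game enters the sink $\bot$. If neither stops, it enters the sink $\top$. If only $A$ picks a number $x$, the next state is $H$ when $x+r=0$, and $T$ otherwise. If only $B$ does, the roles of $H$ and $T$ are exchanged. The judge then moves to $t_A$ or $t_B$, and the game returns to $q$. The B\"uchi targets of $A$, $B$ and $J$ are $\{t_A,\top\}$, $\{t_B,\top\}$ and $\{\bot\}$. Is there an equilibrium in which both $A$ and $B$ lose?

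\begin{figure}[t]
\centering
\begin{tikzpicture}[thick,>=latex,every node/.style={circle,draw,fill=black!10,minimum size=8mm,inner sep=0pt}]
\node (q) at (0,0) {$q$};
\node (z) at (-2.2,.7) {$\bot$};
\node (w) at (-2.2,-.7) {$\top$};
\node (H) at (2.3,.7) {$H$};
\node (T) at (2.3,-.7) {$T$};
\node (a) at (4.6,.7) {$t_A$};
\node (b) at (4.6,-.7) {$t_B$};
\foreach \x/\y in {q/z,q/w,q/H,q/T,H/a,H/b,T/a,T/b} \draw[->] (\x)--(\y);
\draw[->,rounded corners=3mm] (a) -- (4.6,1.5) -| (q);
\draw[->,rounded corners=3mm] (b) -- (4.6,-1.5) -| (q);
\draw[->] (z) edge[loop left] (z);
\draw[->] (w) edge[loop left] (w);
\end{tikzpicture}
\caption{A game where the deviator can only be identified in the limit}\label{fig}
\end{figure}

No pure profile is such an equilibrium. Against a pure judge, each of $A$ and $B$ can force $H$ in every round, unless she reaches $\top$. The two deviations then produce the same play, which one of the two players wins.

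No randomised profile with finite memory (updated from the states) works either. Let $A$, or $B$, deviate by always picking $x$ uniformly. Unless $\top$ is reachable, the two resulting finite Markov chains have the same graph, and a reachable bottom component contains $t_A$ or $t_B$.

Yet there is such an equilibrium. Players $A$ and $B$ always stop. The judge picks $r$ uniformly, and moves to $t_B$ exactly when she has seen $H$ less often than $T$. If $A$ deviates forever, the proportion of $H$ tends to $1/3$, so $t_A$ is almost surely visited finitely often. The case of $B$ is similar. Along these plays, neither $A$ nor $B$ is ever ruled out.

\subsection*{Related work}

The closest result is due to Ummels and Wojtczak~\cite{UW11}, who decide the existence of equilibria with $0/1$ payoffs in \emph{turn-based} stochastic games with $\omega$-regular objectives. There, pure finite-memory strategies suffice, which the example shows to be false here. Two-player zero-sum concurrent games were solved by de~Alfaro and Henzinger~\cite{dAH00}. Bouyer~\cite{Bou18} extends the suspect game to general public signals, for pure strategies.

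Gutierrez et al.~\cite{GHLNW21} study a different qualitative notion, where a deviation is profitable only if it wins with probability one. Stan et al.~\cite{SNLA24} single out qualitative questions on Nash equilibria in concurrent games as a challenge, even for finite state spaces. Brice, Henzinger and Thejaswini~\cite{BHT26} prove \textsf{NP}-completeness for extreme risk-sensitive equilibria in concurrent stopping games with visible actions. Almost-sure reachability for a team without shared randomness is also \textsf{NP}-complete~\cite{BHMST26}. In these last two settings, the identity of the opponent does not have to be inferred.

Multiple-environment Markov decision processes~\cite{RS14} do involve a hidden identity, and their almost-sure Rabin problem is in \PSPACE~\cite{SVJ24}. But an environment has fixed transition probabilities, whereas a suspect chooses hers adaptively and may imitate the other suspects in turn. General algorithms for partial observation do not help, since almost-sure co-B\"uchi objectives are undecidable there~\cite{BBG08}.

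Telling deviators apart by statistics is a classical theme in repeated games~\cite{FLM94,AGHSS24}, and test martingales have recently been used to detect deviations~\cite{CSBDJ26,GBJ26}. The description of null sets by bets goes back to Ville~\cite{Vil39}, and our Lemma~\ref{lem:ville} is a variant of an argument of Martin~\cite{Mar98}. The recursion of Section~\ref{ssec:referee} follows McNaughton~\cite{McN93} and Zielonka~\cite{Zie98}. The idea of reducing a concurrent game to conditions on single states comes from~\cite{dAH00}; see also~\cite{BBL24}.

\section{Definitions}

\subsection{Concurrent games}

\begin{definition}
A \emph{concurrent game} is a tuple $\calG=\langle\Stat,\Agt,\Act,\Mov,\Tab,(\precsim_A)_{A\in\Agt}\rangle$, with finite sets of states, players and actions, where:
\begin{itemize}[nosep]
\item $\Mov(s,A)\subseteq\Act$ is the non-empty set of actions of $A$ at $s$;
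\item $\Tab(s,m)$ is a rational probability distribution on $\Stat$, for each $m\in\prod_A\Mov(s,A)$;
\item $\precsim_A$ is a preorder on $\Stat^\omega$, with associated equivalence $\sim_A$.
\end{itemize}
The game is \emph{deterministic} if each $\Tab(s,m)$ is concentrated on one state.
\end{definition}

Let $\Succ(s)$ be the set of states that have positive probability under some $\Tab(s,m)$. \emph{Histories} and \emph{plays} are the finite and infinite paths of this successor relation. We assume that preferences are \emph{Borel}: for each play $\pi$, the sets $\{\rho\mid\rho\precsim_A\pi\}$ and $\{\rho\mid\pi\precsim_A\rho\}$ are Borel.

A \emph{mixed move} $\alpha$ at $s$ consists of one distribution on $\Mov(s,A)$ for each player $A$. Actions are drawn independently, and $\Tab(s,\alpha)$ is the resulting distribution of the next state. The mixed move $\alpha[A\mapsto a]$ is obtained by letting $A$ play $a$.

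A \emph{strategy} for $A$ maps each history $h$ to a distribution on $\Mov(\last(h),A)$. As in~\cite{BBMU15}, histories contain no actions. A \emph{profile} $\sigma$ has one strategy per player. It gives a mixed move $\sigma(h)$ after each history, and a probability measure $\Prob_s^\sigma$ on the plays from $s$. A \emph{deviation} of $A$ is a profile $\sigma[A\mapsto\sigma']$, where $\sigma'$ is any strategy for $A$.

\subsection{Almost-sure Nash equilibria}

\begin{definition}
A profile $\sigma$ is an \emph{almost-sure Nash equilibrium} from $s$, with \emph{reference play} $\pi$, if for every player $A$ and every strategy $\sigma'$ for $A$,
\[
\Prob_s^\sigma\{\rho\mid\rho\sim_A\pi\}=1
\qquad\text{and}\qquad
\Prob_s^{\sigma[A\mapsto\sigma']}\{\rho\mid\rho\precsim_A\pi\}=1.
\]
\end{definition}

A pure Nash equilibrium of a deterministic game is almost-sure, with its outcome as reference play. Now suppose that each player has a single objective, and that her payoff is the probability of meeting it. Then the almost-sure equilibria are exactly the usual Nash equilibria with payoff vector in $\{0,1\}^{\Agt}$.

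\subsection{Preference relations and decision problems}\label{ssec:problems}

For algorithmic purposes, $\Tab$ is an explicit table, and the game comes with \emph{target sets} $T_1,\dots,T_k\subseteq\Stat$. The \emph{type} of a play is a pair of subsets of $\{1,\dots,k\}$: the targets that it visits, and those that it visits infinitely often. \emph{Circuit preferences} are preorders on types, given by Boolean circuits.

Circuit preferences encode in polynomial size the reachability, safety, B\"uchi, co-B\"uchi, parity, Rabin, Streett and Muller objectives, as well as the ordered objectives of~\cite{BBMU15}. They also include \emph{circuit objectives}, where a circuit decides from the states visited infinitely often whether the player wins. We write $n=|\Agt|$. Given $\calG$ and a state $s$, we consider two problems.
\begin{itemize}[nosep]
\item \emph{Existence}: is there an almost-sure Nash equilibrium from $s$?
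\item \emph{Constrained existence}: given types $\pi_A^-$ and $\pi_A^+$, is there one whose reference play satisfies $\pi_A^-\precsim_A\pi\precsim_A\pi_A^+$ for all $A$?
\end{itemize}

\section{Preliminary results}

This section provides two independent tools, one probabilistic and one combinatorial.

\subsection{Null sets and bets}

\begin{definition}
Let $\alpha$ be a mixed move at $s$. A \emph{bet against $A$} for $(s,\alpha)$ is a function $g\colon\Succ(s)\to[-\frac12,\frac12]$ such that
\[
\sum_{t\in\Succ(s)}\Tab(s,\alpha[A\mapsto a])(t)\cdot g(t)\le0\qquad\text{for all }a\in\Mov(s,A).
\]
\end{definition}

If the next state is $t$, the bet multiplies the bettor's capital by $1+g(t)$. This brings no expected gain as long as all players other than $A$ follow $\alpha$. If $g$ is a bet, then so is $\lambda g$ for $0\le\lambda\le1$.

Fix a profile $\sigma$ and an initial state $s$. A history is \emph{possible for $A$} if it has positive probability under the deviation in which $A$ always plays uniformly at random. A play is possible for $A$ if all its prefixes are.

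\begin{lemma}\label{lem:ville}
Let $\Omega$ be a Borel set of plays that has probability $0$ under every deviation of $A$ from $\sigma$. For each history $h$ possible for $A$, one can choose a bet $g_h$ against $A$ for $(\last(h),\sigma(h))$ such that the products
$\prod_{j<m}\bigl(1+g_{s_0\cdots s_j}(s_{j+1})\bigr)$
are unbounded along every play $s_0s_1\cdots\in\Omega$ possible for $A$.
\end{lemma}

\begin{proof}
Let $D(h)$ be the finite set of distributions $\Tab(\last(h),\sigma(h)[A\mapsto a])$. Write $p\cdot u$ for the expectation of $u$ under $p$. Fix a history $h_0$ possible for $A$. Whatever $A$ does after $h_0$, the conditional probability of $\Omega$ is $0$.

Consider an auxiliary turn-based game, starting at $(h_0,\frac12)$. At $(h,x)$, Player~1 picks $u\colon\Succ(\last(h))\to[0,1]$ with $p\cdot u\le x$ for all $p\in D(h)$. Player~2 then picks a successor $t$, and the game moves to $(ht,u(t))$. Player~1 wins if the second component reaches $1$, or if the resulting play is not in $\Omega$. This is a Borel game, so it is determined~\cite{Mar85}.

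Suppose that Player~2 has a winning strategy. After a finite run of that strategy ending at $(h,x)$, let $\bar u(t)$ be the supremum of $u(t)$ over the legal $u$ that she answers with $t$, where $\sup\emptyset=0$. We claim that $p\cdot\bar u\ge x$ for some $p\in D(h)$. Otherwise $u=\min(1,\bar u+\delta)$ is legal for some $\delta>0$. The answer $t$ to this $u$ has $u(t)<1$, since the strategy is winning. Hence $u(t)>\bar u(t)$, a contradiction.

We define a deviation of $A$ after $h_0$ that maintains such a run, with second components $x_0,x_1,\dots$. At step $j$, she plays an action that gives such a $p$. If the next state $t$ has $\bar u(t)>0$, she extends the run with some $u$ that is answered with $t$ and has $u(t)\ge\bar u(t)-2^{-j-3}$. Otherwise she abandons the run, and all later $x_{j'}$ are set to $0$. Then $\mathbb E[x_{j+1}]\ge\mathbb E[x_j]-2^{-j-3}$, so $\mathbb E[x_j]\ge\frac14$ for all $j$. Thus with probability at least $\frac14$ the run is never abandoned, in which case the play is in $\Omega$. This is a contradiction.

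So Player~1 has a winning strategy. Follow it, and turn each of its moves $u$ at $(h,x)$ into the bet $g_h=(u-x)/(2+x)$. The capital then stays proportional to $2+x$. Along a play of $\Omega$, the value $x=1$ is reached, and by then the capital has been multiplied by $6/5$. We start with $h_0=s$, and start again from the current history each time $x$ reaches $1$.
\end{proof}

\subsection{Muller conditions with a referee}\label{ssec:referee}

We now describe how to assemble guarantees about single vertices into a guarantee about whole paths. There are two players, \Eve\ and \Adam. We write $I$ for either of them and $\bar I$ for the other.

Fix a finite directed multigraph with vertex set $V$. Each edge carries a non-empty set of colours, out of $K$ colours. Each set of colours is declared \emph{good} for exactly one of the two players. Let $E_c$ be the set of edges carrying colour $c$. Let $\ein(X)$ and $\eout(X)$ be the sets of edges whose target is in $X$ and outside $X$, respectively.

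A \emph{ranking} $\kappa$ is a list of distinct edges, each \emph{owned} by one player. It is \emph{total} if it lists all edges. The ranking $\kappa\cdot(D,I)$ is obtained by appending the edges of $D$ that are not yet listed, in a fixed order, with owner $I$. Let $C(\kappa)$ be the set of colours carried by unlisted edges.

A ranking decides who \emph{wins} an infinite sequence of edges. If some listed edge occurs infinitely often, the first such edge in the list is \emph{dominant}, and its owner wins. Otherwise, the winner is the player for whom the set of colours occurring infinitely often is good.

A \emph{referee} is any function $\referee$ that maps a vertex and a total ranking to a player. Intuitively, $\referee(v,\kappa)$ is the player who wins under $\kappa$ if the interaction at $v$ is repeated forever.

\begin{definition}\label{def:cert}
A \emph{certificate for $I$} is a finite tree whose nodes are labelled with pairs $(\kappa,X)$, where $X\subseteq V$. Each node is of one of three kinds.
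\begin{enumerate}[label=(\alph*)]
\item It is a leaf, $\kappa$ is total, and $\referee(v,\kappa)=I$ for all $v\in X$.
\item The set $C(\kappa)$ is non-empty and good for $I$. For each $c\in C(\kappa)$ there is a child
\[
\bigl(\kappa\cdot(\eout(X),\bar I)\cdot(E_c,I),\ X_c\bigr)\qquad\text{with }X\subseteq X_c.
\]
\item $X=Z_1\cup\dots\cup Z_m$ with $0\le m\le|V|$. Writing $Z_{<j}=Z_1\cup\dots\cup Z_{j-1}$, for each $j$ there is a child
\[
\bigl(\kappa\cdot(\ein(Z_{<j}),I)\cdot(E_{c_j},\bar I),\ Z_j\bigr)\qquad\text{with }c_j\in C(\kappa).
\]
\end{enumerate}
\end{definition}

The set $C(\kappa)$ shrinks from a node to its children, so a certificate has depth at most $K$.

\begin{lemma}\label{lem:solve}
There is a procedure $\Solve(\kappa)$ that returns a partition $V=X_{\Eve}\uplus X_{\Adam}$ such that each player $I$ has a certificate with root $(\kappa,X_I)$. Given an oracle for the referee, it runs in polynomial space. Its recursion has depth at most $K$ and branching at most $(|V|+1)K$.
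\end{lemma}

\begin{proof}
If $\kappa$ is total, ask the referee. Otherwise let $I$ be the player for whom $C(\kappa)$ is good, and set $X=V$. As long as there is $c\in C(\kappa)$ such that $\Solve(\kappa\cdot(\eout(X),\bar I)\cdot(E_c,I))$ gives $\bar I$ a set $Z$ that meets $X$, replace $X$ with $X\setminus Z$. Give the final $X$ to $I$, and its complement to $\bar I$.

The last pass over the colours gives $I$ a certificate with a root of kind (b). Let $Z_1,\dots,Z_m$ be the successive sets $Z$. When $Z_j$ was found, $\eout(X)$ was equal to $\ein(Z_{<j})$. Hence $\bar I$ has a certificate with a root of kind (c).
\end{proof}

Consider a certificate for $I$ with root $(\kappa,X)$, and let $\hat\kappa=\kappa\cdot(\eout(X),\bar I)$. A \emph{run} is a sequence $e_0e_1\cdots$ of edges with sources in $X$, such that $e_{j+1}$ starts at the target of $e_j$ whenever $e_j$ is not listed in $\hat\kappa$. After a listed edge, the run may thus restart anywhere in $X$.

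A \emph{call} is a pair made of a leaf of kind (a) and a vertex from the set labelling that leaf. A \emph{scheduler} maps each finite run and each $v\in X$ to a call with vertex $v$. Step $j$ of a run \emph{belongs} to the call scheduled for $e_0\cdots e_{j-1}$ and the source of $e_j$. An infinite run is \emph{fair} if, for each call with infinitely many steps, $I$ wins the sequence of edges of these steps under the ranking of that call.

\begin{lemma}\label{lem:sched}
Every certificate for $I$ has a scheduler such that $I$ wins every fair run under $\hat\kappa$.
\end{lemma}

\begin{proof}
We use induction on the certificate. For a root of kind (a), the scheduler picks the root. The dominant edge of a run is also dominant in the call at its source, so $I$ owns it if the run is fair.

In the other cases, the scheduler hands each step to a child, and applies the child's scheduler to the \emph{subrun} of the steps handed to that child. We check below that each subrun is a run for the child. If the whole run is fair, then so is each infinite subrun, and by induction $I$ wins it under the child's extended ranking.

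\emph{Kind (b).} The scheduler goes cyclically through $C(\kappa)$, using child $c$ until an edge of $E_c$ occurs. The extended ranking $\hat\kappa_c$ of that child begins with $\hat\kappa$ and lists all of $E_c$. So an edge of subrun $c$ that is unlisted in $\hat\kappa_c$ is followed by an edge that starts at its target and is handed to the same child. Thus subruns are runs.

Take a fair run. If it has a dominant edge under $\hat\kappa$, then that edge is dominant in some subrun, and $I$ owns it. Otherwise, all colours occurring infinitely often are in $C(\kappa)$. If the child changes infinitely often, these colours are exactly $C(\kappa)$, which is good for $I$. If not, the run shares a suffix with some subrun $c$, and this suffix avoids $E_c$. Since $\eout(X_c)\subseteq\eout(X)$, that subrun has no dominant edge. Its set of recurring colours is therefore good for $I$.

\emph{Kind (c).} Steps with source in $Z_j\setminus Z_{<j}$ are handed to child $j$. An edge that is unlisted in the child's extended ranking $\hat\kappa_j$ has its target in $Z_j\setminus Z_{<j}$, and is unlisted in $\hat\kappa$. So the next edge starts at that target and is handed to child $j$. Again subruns are runs.

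Take a fair run. If it has a dominant edge under $\kappa$, we conclude as before. Otherwise, let $j$ be least such that subrun $j$ is infinite. From some point on, every edge of $\ein(Z_{<j})$ is followed by a step of an earlier subrun, so these edges occur finitely often. The remaining edges listed in $\hat\kappa_j$ after $\kappa$ are owned by $\bar I$. As $I$ wins subrun $j$, they occur finitely often in it. Hence subrun $j$ eventually consists of edges unlisted in $\hat\kappa_j$, and is then never left. The run thus has no dominant edge under $\hat\kappa$, and its set of recurring colours is good for $I$.
\end{proof}

\section{The betting suspect game}\label{sec:suspect}

\subsection{Construction of the betting suspect game}

Fix a game $\calG$ and a play $\pi$. We add a dummy player $A_0$, with a single action in every state, and let $\Agt_0=\Agt\cup\{A_0\}$. Suspecting $A_0$ means suspecting that nobody has deviated. Define
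\[
\Bad_A=\{\rho\mid\rho\not\precsim_A\pi\}\quad(A\in\Agt),\qquad
\Bad_{A_0}=\{\rho\mid\rho\not\sim_A\pi\text{ for some }A\in\Agt\}.
\]
A profile is an almost-sure equilibrium with reference play $\pi$ if, and only if, for each $A\in\Agt_0$, the set $\Bad_A$ is null under all deviations of $A$. The suspects for a single transition are
\[
\Susp((s,t),\alpha)=\{A\in\Agt_0\mid\Tab(s,\alpha[A\mapsto a])(t)>0\text{ for some }a\in\Mov(s,A)\}.
\]

The \emph{betting suspect game} $\calH(\calG,\pi)$ is played on pairs $(s,P)$ with $P\subseteq\Agt_0$. A round goes as follows.
\begin{enumerate}[nosep]
\item \Eve\ picks a mixed move $\alpha$ at $s$ and, for each $A\in P$, a bet $g_A$ against $A$ for $(s,\alpha)$.
\item \Adam\ picks $t\in\Succ(s)$, and the game moves to $(t,P\cap\Susp((s,t),\alpha))$.
\end{enumerate}
The \emph{evidence} against $A$ is initially $1$, and is multiplied by $1+g_A(t)$ in each round where $A\in P$. Player $A$ is a \emph{limit suspect} if she stays in $P$ forever and the evidence against her is bounded. \Eve\ wins if the sequence of states is outside $\Bad_A$ for every limit suspect $A$.

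\begin{remark}
If $\calG$ is deterministic and $\alpha$ is pure, then $g_A(t)\le0$ whenever $A$ is a suspect for $(s,t)$. Bets are then useless, and the limit suspects in $\Agt$ are the suspects of~\cite{BBMU15}.
\end{remark}

\subsection{Correctness of the construction}

\begin{theorem}\label{thm:suspect}
Let $\calG$ be a finite concurrent game with Borel preferences. There is an almost-sure Nash equilibrium from $s$ with reference play $\pi$ if, and only if, \Eve\ has a winning strategy in $\calH(\calG,\pi)$ from $(s,\Agt_0)$.
\end{theorem}

\begin{proof}
Let $\sigma$ be such an equilibrium. \Eve\ plays the mixed moves of $\sigma$, so that $A\in P$ exactly when the current history is possible for $A$. Against $A$, she plays the bets given by Lemma~\ref{lem:ville} for $\Bad_A$. Then $A$ is not a limit suspect of any play in $\Bad_A$.

Conversely, a strategy of \Eve\ determines a mixed move and bets after each history of $\calG$. Let $\sigma$ be the profile formed by these moves, and consider a deviation of $A\in\Agt_0$. Almost surely $A$ stays in $P$. The evidence against $A$ is a non-negative supermartingale, so it is almost surely bounded. Thus $A$ is almost surely a limit suspect. If the strategy is winning, $\Bad_A$ is therefore null.
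\end{proof}

\section{Circuit preferences}\label{sec:regular}

In this section we prove the following result.

\begin{theorem}\label{thm:main}
For finite concurrent games with explicit tables and circuit preferences, the existence and constrained existence problems are \PSPACE-complete. Hardness holds for deterministic two-player games with circuit objectives. Both problems are in \ER\ when the numbers of players and of target sets are bounded.
\end{theorem}

The sets $\Bad_A$ depend only on the type of $\pi$. We therefore fix a type $\pi$, and view each $\Bad_A$ as a set of types. We need not check that some play has type $\pi$. Indeed, if \Eve\ wins, the proof of Theorem~\ref{thm:suspect} gives a profile whose plays are almost surely equivalent to $\pi$ for all players, and any such play can serve as reference play.

\subsection{Reduction to a graph with a referee}

We add to the positions $(s,P)$ the set $O$ of indices of the targets visited so far, including those containing $s$. The resulting triples are \emph{configurations}. Multiplying the evidence by a positive constant does not affect the winner. Hence whether \Eve\ can win depends only on the configuration, and a winning strategy visits only winning configurations.

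A \emph{layer} is a pair $\ell=(P,O)$. A different layer $(P',O')$ is \emph{later} if $P'\subseteq P$ and $O'\supseteq O$. Each round stays in its layer or moves to a later one.

Fix a layer $\ell=(P,O)$, a set $W$ of configurations of later layers, and a set $V$ of states $s$ such that $(s,\ell)$ is a configuration. A mixed move $\alpha$ at $s\in V$ is \emph{admissible} if every answer $t\in\Succ(s)$ leads from $(s,\ell)$ into $(V\times\{\ell\})\cup W$.

\paragraph{The graph.}
The graph $\Gamma(V,W)$ has vertex set $V$. The edges with source $s$ are:
\begin{itemize}[nosep]
\item an edge $(s,t)$ with target $t$, for each $t\in\Succ(s)\cap V$;
\item a loop $(s,A)$ for each $A\in P$, called a \emph{mark} of $A$;
\item one more loop, called an \emph{exit}.
\end{itemize}
For admissible $\alpha$, let $e(\alpha,t)$ be the edge $(s,t)$ if the answer $t$ stays in $\ell$, and the exit otherwise. Marks will record that the evidence against a player has grown.

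All edges carry a common colour. Edges with source in $T_i$ also carry colour $i$, and marks of $A$ also carry colour $A$. So $K\le n+k+2$. A set $C$ of colours is good for \Eve\ if
\begin{equation}\label{eq:good}
(O,\ C\cap\{1,\dots,k\})\notin\Bad_A\qquad\text{for all }A\in P\setminus C.
\end{equation}
The initial ranking $\kappa_0$ lists the exits, all owned by \Eve.

\paragraph{The referee.}
Fix $s\in V$ and a total ranking $\kappa$. Let $e_1,\dots,e_d$ be the edges with source $s$, in the order of $\kappa$. Put $\varepsilon(e)=1$ if \Eve\ owns $e$, and $\varepsilon(e)=-1$ otherwise. Let $P^+$ be the set of players whose mark at $s$ is owned by \Eve, and let $\psi(x)=x-x^2$.

Give each of these edges a \emph{weight} $w_e\in(0,1]$, and write $w_A$ for $w_{(s,A)}$. Let $\Phi(w)$ be the statement: \emph{there are an admissible $\alpha$ and bets $(g_A)_{A\in P^+}$ for $(s,\alpha)$ such that}
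\begin{equation}\label{eq:local}
\varepsilon(e(\alpha,t))\cdot w_{e(\alpha,t)}+\sum_{A\in P^+}w_A\cdot\psi(g_A(t))\ \ge\ 0\qquad\text{for all }t\in\Succ(s).
\end{equation}
We let $\referee(s,\kappa)=\Eve$ if, and only if,
\begin{equation}\label{eq:sentence}
Q_1\,w_{e_1}\in(0,1]\ \cdots\ Q_d\,w_{e_d}\in(0,1].\ \ \Phi(w),
\end{equation}
where $Q_j$ is $\forall$ if \Eve\ owns $e_j$, and $\exists$ otherwise.

\begin{lemma}\label{lem:mono}
If $\Phi(w)$ holds, it still holds after increasing weights of \Eve's edges and decreasing weights of \Adam's edges.
\end{lemma}

\begin{proof}
This is clear except for \Eve's marks. If $w_A$ increases to $w_A/\lambda$, where $0<\lambda\le1$, replace $g_A$ with $\lambda g_A$, and note that $\psi(\lambda x)/\lambda=x-\lambda x^2\ge\psi(x)$.
\end{proof}

\subsection{Correctness of the reduction}

We use two inequalities, both checked by differentiating:
\begin{equation}\label{eq:log}
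\psi(x)\ \le\ \ln(1+x)\ \le\ 4\psi(x/4)\qquad\text{for }|x|\le\tfrac12.
\end{equation}

Both directions build a run from a certificate and its scheduler, with the same bookkeeping. Each call, with vertex $s$ say, has its own variables, which change only during its own steps:
\begin{itemize}[nosep]
\item for each edge $e$, the number $n_e$ of its past steps that produced $e$ (we write $n_A$ for $n_{(s,A)}$);
\item for each $A\in P$, a \emph{score} $z_A$, initially $0$, and a \emph{capital} $y_A$, initially $1$.
\end{itemize}
At the current state $s$, the scheduler selects a call. If $z_A\ge n_A+1$ for some $A$, the step appends one such mark $(s,A)$ to the run. Otherwise it is a \emph{betting step}. One round of $\calH(\calG,\pi)$ is then played, with some move $\alpha$ and answer $t$. The edge $e(\alpha,t)$ is appended, and $\psi(g_A(t))$ is added to each $z_A$, for bets $g_A$ specified below.

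Only finitely many marks are appended between two betting steps. Since $\psi\le\frac14$, we always have $z_A<n_A+2$. Hence:
\begin{equation}\label{eq:marks}
\text{a call marks $A$ infinitely often if, and only if, its score $z_A$ is unbounded above.}
\end{equation}

\begin{lemma}\label{lem:eve}
Assume that all configurations of $W$ are winning, and that \Eve\ has a certificate with root $(\kappa_0,V)$ in $\Gamma(V,W)$. Then $(s,\ell)$ is winning for every $s\in V$.
\end{lemma}

\begin{proof}
Sentence~\eqref{eq:sentence} is true for each call; fix Skolem functions for it. In a betting step, \Eve\ gives each of her own edges the weight $2^{-n_e}$, and obtains the other weights from the Skolem functions. She picks $\alpha$ and $(g_A)_{A\in P^+}$ satisfying~\eqref{eq:local}, and sets $g_A=0$ for $A\notin P^+$.

Write $y_A^\gamma$ for the capital of the current call $\gamma$. In $\calH(\calG,\pi)$, she plays $\alpha$ and the bets $g_A\cdot y_A^\gamma/\sum_{\gamma'}y_A^{\gamma'}$. After the answer $t$, she multiplies $y_A^\gamma$ by $1+g_A(t)$. The evidence against $A$ is thus always the average of $y_A$ over all calls. If the play leaves the layer, it enters $W$, and she switches to a winning strategy. So assume that it stays in the layer. We obtain an infinite run without exits.

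\emph{The run is fair.} Fix a call with infinitely many steps, and consider any finite initial segment of its betting steps. Let $A\in P^+$. At the $j$-th betting step, let $\nu_j$ be the value of $n_A$ and $\delta_j$ the increment of $z_A$. Then
\[
\sum_j2^{-\nu_j}\delta_j=\sum_{m\ge0}2^{-m-1}\sum_{j\colon\nu_j\le m}\delta_j\ \le\ \sum_{m\ge0}2^{-m-1}(m+2)=3,
\]
because the inner sum is the value of $z_A$ at a time when $n_A\le m$. Moreover, each edge of \Eve\ contributes at most $\sum_m2^{-m}=2$ in total to the first term of~\eqref{eq:local}. Summing~\eqref{eq:local} over the segment, we find that the weights of the edges of \Adam\ produced in these steps add up to at most $2d+3|P|$.

Suppose that \Adam\ owns the dominant edge $e$ of the call. It is not a mark, since $z_A=0$ for $A\notin P^+$. Its weight depends only on the counters of edges listed before it, and these are eventually constant. So $e$ is produced infinitely often with the same positive weight, which contradicts the bound.

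\emph{\Eve\ wins the play.} By Lemma~\ref{lem:sched}, the set of recurring colours satisfies~\eqref{eq:good}. Suppose that $A$ is marked infinitely often. By~\eqref{eq:marks}, some call has unbounded $z_A$. By~\eqref{eq:log} we have $y_A\ge\exp(z_A)$, so the evidence against $A$ is unbounded. Every limit suspect $A$ is therefore marked finitely often, and~\eqref{eq:good} says that the play is not in $\Bad_A$.
\end{proof}

\begin{lemma}\label{lem:adam}
Assume that $(V\times\{\ell\})\cup W$ contains all winning configurations of $\ell$ and of later layers. If \Adam\ has a certificate with root $(\kappa_0,X)$ in $\Gamma(V,W)$, then no $(s,\ell)$ with $s\in X$ is winning.
\end{lemma}

\begin{proof}
Suppose that \Eve\ has a winning strategy $f$ from $(s_0,\ell)$, with $s_0\in X$. All its moves in layer $\ell$ are admissible. We build an infinite run by playing against $f$. The ranking $\hat\kappa_0$ lists the exits and $\eout(X)$, all owned by \Eve. Whenever one of these edges is produced, we drop the current play and start a new play of $f$ from $(s_0,\ell)$. The run and the variables of the calls are kept.

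Sentence~\eqref{eq:sentence} is false for each call; fix Skolem functions for its negation. In a betting step, give each edge of \Adam\ the weight $2^{-n_e}$. Give each edge of \Eve\ the least value that its Skolem function has returned in this call, the current step included. The weights of \Eve's edges are then non-increasing, and $\Phi(w)$ is false by Lemma~\ref{lem:mono}.

Let $\alpha$ and $(b_A)_{A\in P}$ be the move and the bets proposed by $f$, and set
\[
g_A=\frac{y_A}{4(1+y_A)}\,b_A.
\]
These are bets, so some $t$ violates~\eqref{eq:local}. We answer $t$, and multiply each $y_A$ by $1+b_A(t)$. This multiplies $1+y_A$ by $1+4g_A(t)$. By~\eqref{eq:log}, at all times
\begin{equation}\label{eq:score}
z_A\ \ge\ \tfrac14\ln\frac{1+y_A}2\ \ge\ -1.
\end{equation}

\emph{The run is fair.} Fix a call with infinitely many steps, and consider its first $m$ betting steps. Let $A\in P^+$. Let $\omega_j$ be the weight $w_A$ at the $j$-th of these steps, and $\zeta_j\ge0$ the value of $z_A+1$ after it, with $\zeta_0=1$. Then
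\[
\sum_{j=1}^m\omega_j(\zeta_j-\zeta_{j-1})=\omega_m\zeta_m+\sum_{j=1}^{m-1}(\omega_j-\omega_{j+1})\zeta_j-\omega_1\ \ge\ \omega_m\zeta_m-1.
\]
Let $G_m$ be the total weight of the edges of \Eve\ produced in these steps. Summing the violated inequalities gives, just after step $m$,
\begin{equation}\label{eq:bound}
G_m+\sum_{A\in P^+}w_A(z_A+1)\ \le\ 2d+|P|,
\end{equation}
and all terms on the left are non-negative.

Suppose that \Eve\ owns the dominant edge $e$ of the call. The arguments of its Skolem function are eventually constant, so $w_e$ is bounded away from $0$. If $e$ is not a mark, then $G_m$ tends to infinity. If $e$ is the mark of $A$, then $w_A(z_A+1)$ is unbounded by~\eqref{eq:marks}. Both cases contradict~\eqref{eq:bound}.

\emph{Some play of $f$ is losing.} By Lemma~\ref{lem:sched}, \Adam\ wins the run under $\hat\kappa_0$. So there are finitely many restarts, the last play is infinite and stays in $\ell$, and~\eqref{eq:good} fails. That is, this play is in $\Bad_A$ for some $A\in P$ who is marked finitely often. By~\eqref{eq:marks} and~\eqref{eq:score}, the capital $y_A$ of every call is bounded. The evidence against $A$ in the last play is the product of these finitely many capitals, divided by the value of that product when the play started. So $A$ is a limit suspect, and $f$ loses this play, a contradiction.
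\end{proof}

\subsection{Complexity of the referee}

Sentence~\eqref{eq:sentence} has an unbounded number of alternations. We remove them by substituting very small numbers for the weights, as in the treatment of infinitesimal quantifiers in~\cite{BC09}.

\begin{lemma}\label{lem:etr}
The condition $\referee(s,\kappa)=\Eve$ is equivalent to an existential sentence over the reals. This sentence can be built in polynomial time, given an oracle for membership in $W$.
\end{lemma}

\begin{proof}
If a player with a single action at $s$ is in $\Susp((s,t),\alpha)$, then $\Tab(s,\alpha)(t)>0$, and all players are suspects. Otherwise the suspects are among the players with at least two actions at $s$, and the number of such sets is at most the size of the table (this argument is from~\cite{BBMU15}). Each condition $A\in\Susp((s,t),\alpha)$ is a polynomial inequality in $\alpha$. For each $t$, we can therefore express admissibility and~\eqref{eq:local} by a case distinction of polynomial size. Hence $\Phi(w)$ is an existential formula of polynomial size $L$.

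By Lemma~\ref{lem:mono}, each quantifier in~\eqref{eq:sentence} can be replaced with ``for all sufficiently small positive $w_{e_j}$''. By quantifier elimination~\cite[Theorem~14.16]{BPR06}, $\Phi(w)$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $w$ whose degrees and coefficient bit-lengths are at most $2^{L^{O(1)}}$. We do not compute them. We only choose $N=2^{L^{O(1)}}$, a power of two, such that all degrees are less than $N$ and all coefficients are less than $2^{N-2}$ in absolute value.

Take one of these polynomials, and assume that it is non-zero. Under the nested quantifiers ``for all sufficiently small'', it has the sign of the coefficient of its monomial $\prod_jw_{e_j}^{a_j}$ for which $(a_d,\dots,a_1)$ is lexicographically least. Now substitute $w_{e_j}=\eta^{N^{j-1}}$, with $\eta=2^{-N}$. Distinct monomials become distinct powers of $\eta$, and that same monomial becomes the lowest power. It determines the sign, as $2^{N-2}\eta/(1-\eta)<1$.

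So~\eqref{eq:sentence} is equivalent to $\Phi$ evaluated at $w_{e_j}=2^{-N^j}$. These numbers are defined from $\frac12$ by $d\log_2N$ successive squarings.
\end{proof}

\subsection{Algorithm}\label{ssec:algo}

The winning configurations of a layer $\ell$ are computed as follows. Here $W$ is the set of winning configurations of later layers, and queries to $W$ are answered recursively.
\begin{enumerate}[label=(\roman*),nosep]
\item Let $V$ be the set of all $s$ such that $(s,\ell)$ is a configuration.
\item Compute $(X_{\Eve},X_{\Adam})=\Solve(\kappa_0)$ in $\Gamma(V,W)$.
\item If $X_{\Adam}=\emptyset$, return $V$. Otherwise replace $V$ with $X_{\Eve}$ and go back to (ii).
\end{enumerate}
By Lemma~\ref{lem:adam}, no winning configuration is ever removed. By Lemma~\ref{lem:eve}, those that remain are winning. To solve either decision problem, we try every type $\pi$ that meets the constraints, and apply Theorem~\ref{thm:suspect}.

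Chains of layers have length at most $n+k+2$. The procedure $\Solve$ uses polynomial space, and the existential theory of the reals is in \PSPACE~\cite{Can88}. The whole algorithm thus runs in polynomial space.

Now let $n$ and $k$ be bounded. There are then boundedly many layers, and certificates have polynomial size. Guess $\pi$, a set $V_\ell$ for each layer $\ell$, and a certificate for \Eve\ with root $(\kappa_0,V_\ell)$ in $\Gamma(V_\ell,W)$, where $W$ is formed from the sets guessed for later layers. Check that the initial configuration is in one of the guessed sets. All conditions can be verified in polynomial time, except those of kind (a), which form one existential sentence by Lemma~\ref{lem:etr}.

This test is sound by Lemma~\ref{lem:eve} and induction on layers. It is complete because the algorithm above produces such certificates. A polynomial guess followed by an existential sentence over the reals is an \ER\ procedure~\cite{EHM20}. This proves the upper bounds of Theorem~\ref{thm:main}.

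\begin{corollary}\label{cor:aut}
For finite concurrent games with explicit tables and single objectives given by deterministic Rabin automata, both problems are in \EXPTIME.
\end{corollary}

\begin{proof}
Take the product of the game with the automata. Its histories from the initial state correspond bijectively to those of the game, so equilibria are preserved. It has exponentially many states, but $n$, $k$ and the table at each single state have polynomial size. The sentences of Lemma~\ref{lem:etr} involve one state, so they also have polynomial size. There are exponentially many types and layers, and we tabulate the layers. By Lemma~\ref{lem:solve}, each use of $\Solve$ takes exponential time.
\end{proof}

\subsection{Hardness}

Deciding the winner of a deterministic turn-based zero-sum game with a circuit objective is \PSPACE-hard~\cite{HD05}. Take such a game, between $A$ and $B$. As in~\cite{BBMU15}, add an initial round of matching pennies, which leads either to that game or to a sink won by $B$.

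If $B$ wins the turn-based game, her winning strategy and any strategy of $A$ form an almost-sure equilibrium in which $B$ wins. Otherwise, by determinacy, each player can guarantee to win with probability $\frac12$, so no equilibrium has payoffs in $\{0,1\}$. Both problems are therefore \PSPACE-hard, and the proof of Theorem~\ref{thm:main} is complete.

\section{B\"uchi objectives}\label{sec:buchi}

With single B\"uchi objectives, constrained pure equilibria of deterministic games can be found in polynomial time~\cite{BBMU15}. We now show that randomised threats make the problem \ER-hard.

\begin{theorem}\label{thm:buchi}
For finite concurrent games with explicit tables and single B\"uchi objectives, constrained existence is \ER-complete for every fixed $n\ge3$, and existence is \ER-complete for every fixed $n\ge4$. Hardness holds for deterministic games.

Moreover, for deterministic games with three players $A$, $B$ and $J$, it is \ER-hard to distinguish the following cases:
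\begin{enumerate}[label=(\roman*),nosep]
\item some Nash equilibrium gives payoff $0$ to $A$ and $B$, and payoff $1$ to $J$;
\item in every profile, $A$ or $B$ has a deviation that wins with probability at least $\frac12$.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:main}, with $k=n$.

\subsection{Reduction from sign rank}

A matrix $S$ with entries $\pm1$ has \emph{sign rank at most $3$} if there are vectors $u_i,v_j\in\mathbb R^3$ with $S_{ij}\langle u_i,v_j\rangle>0$ for all $i,j$. Deciding this is \ER-hard. Indeed, stretchability of simple pseudoline arrangements reduces to it~\cite[Lemma~2.4]{BK15}, and that problem is \ER-complete by Mn\"ev's theorem~\cite{Mne88,Mat14}.

We build a game $\calG_S$ with the same shape and the same targets as in Figure~\ref{fig}. The vectors $u_i$ will describe an experiment run by the judge, and the vectors $v_j$ the statistic with which she evaluates it.

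States $H$ and $T$ are replaced with \emph{signals}: a neutral signal $o$, and the triples $(j,c,\eta)$, where $j$ is a column, $c\in\{1,2,3\}$ and $\eta=\pm1$. At $q$, the judge picks a tuple $(i,c,\theta,r)$, where $i$ is a row, $c\in\{1,2,3\}$ and $\theta,r=\pm1$. Player $A$ picks $\halt$ or a position $(i',j)$ of the matrix. Player $B$ picks $\halt$ or a signal. The next state is:
\begin{itemize}[nosep]
\item $\bot$ if both stop, and $\top$ if neither stops;
\item if $B$ stops and $A$ picks $(i',j)$: the signal $(j,c,\theta S_{ij})$ if $i'=i$, and $o$ otherwise;
\item if $A$ stops and $B$ picks $(j,c',\eta)$: the signal $(j,c',\eta r)$;
\item if $A$ stops and $B$ picks $o$: the signal $o$.
\end{itemize}
From a signal, the judge moves to $t_A$ or $t_B$, and the game returns to $q$.

\subsection{Correctness of the reduction}

\begin{lemma}
If $S$ has sign rank at most $3$, then $\calG_S$ satisfies (i) from $q$.
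\end{lemma}

\begin{proof}
Scale the vectors so that $\sum_{i,c}|u_i[c]|=1$, and let $2\delta=\min_{i,j}S_{ij}\langle u_i,v_j\rangle>0$. Give the signal $(j,c,\eta)$ the value $\eta v_j[c]$, and give $o$ the value $0$.

Players $A$ and $B$ always stop. The judge picks $(i,c)$ with probability $|u_i[c]|$, lets $\theta$ be the sign of $u_i[c]$, and picks $r$ uniformly and independently. She moves to $t_B$ if the average value of the signals seen so far is at least $\delta$, and to $t_A$ otherwise. The outcome is $q\bot^\omega$, so $J$ wins. No deviation reaches $\top$.

If $A$ deviates with $(i,j)$, the expected value of the signal is $S_{ij}\langle u_i,v_j\rangle\ge2\delta$. If $B$ deviates, it is $0$. We apply the strong law of large numbers for bounded martingale differences. Under any deviation of $A$, almost surely either $\bot$ is reached or the lower limit of the average is at least $2\delta$. In both cases $t_A$ is visited finitely often. Under any deviation of $B$, almost surely either $\bot$ is reached or the average tends to $0$, so $t_B$ is visited finitely often.
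\end{proof}

\begin{lemma}
If $S$ does not have sign rank at most $3$, then $\calG_S$ satisfies (ii) from $q$.
\end{lemma}

\begin{proof}
Fix a profile and a history $h$ ending in $q$. Let $x$ be the judge's distribution after $h$, and put $u_i[c]=\sum_{\theta,r}\theta\cdot x(i,c,\theta,r)$. The strict linear system $S_{ij}\langle u_i,v_j\rangle>0$, in the unknowns $v_j$, has no solution. By Gordan's theorem of the alternative, there is a distribution $\lambda_h$ on positions such that
\[
\sum_i\lambda_h(i,j)\,S_{ij}\,u_i=0\qquad\text{for every column }j.
\]
Let $\mu_h$ be the distribution of the signal when $A$ plays $\lambda_h$ and $B$ stops. Then
\[
\mu_h(j,c,1)-\mu_h(j,c,-1)=\sum_i\lambda_h(i,j)\,S_{ij}\,u_i[c]=0.
\]
So $\mu_h$ is invariant under changing the sign $\eta$. If $B$ plays $\mu_h$ and $A$ stops, the signal therefore also has distribution $\mu_h$, whatever the distribution of $r$.

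Let $\nu$ be the measure on plays in which the signal after each such $h$ is drawn from $\mu_h$, and the judge follows her strategy at signals. Under $\nu$, almost surely $t_A$ or $t_B$ is visited infinitely often. One of these two events thus has probability at least $\frac12$.

Consider the deviation in which $A$ plays $\lambda_h$ after each $h$. Its play can be obtained from a play drawn from $\nu$, by diverting it to $\top$ the first time that $B$ does not stop. Diverted plays are won by $A$. So $A$ wins with probability at least $\nu(t_A\text{ infinitely often})$. Likewise, by playing $\mu_h$, player $B$ wins with probability at least $\nu(t_B\text{ infinitely often})$.
\end{proof}

These two lemmas prove the second part of Theorem~\ref{thm:buchi}, and hence the hardness of constrained existence.

For existence, add a player $D$, and an initial round of matching pennies between $J$ and $D$ that leads to $q$ or to a new sink. The new sink is added to the target of $J$. The target of $D$ consists of all states of $\calG_S$. Each of $J$ and $D$ can guarantee to win with probability $\frac12$, so both win almost surely in any almost-sure equilibrium. The play then goes through $q$ and reaches $\bot$ almost surely. Hence $A$ and $B$ lose, which is impossible in case (ii). In case (i), moving to $q$ and following the given equilibrium is an almost-sure equilibrium. Larger values of $n$ are obtained by adding players with a single action and an empty target. This completes the proof of Theorem~\ref{thm:buchi}.

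\section{Conclusion}

\paragraph{Summary of the results.}
Under randomised strategies, the suspects of a play are the players against whom the evidence stays bounded. With this definition, the suspect game characterises almost-sure equilibria, and it can be solved for $\omega$-regular preferences. For circuit preferences, the complexity is the same as for pure equilibria. For B\"uchi objectives, the players may have to design a statistical experiment that tells two suspects apart, and this is as hard as solving polynomial inequalities.

\paragraph{Discussion of the hypotheses.}
Some restriction on payoffs is necessary: the existence of an arbitrary randomised equilibrium is undecidable for deterministic three-player games with terminal rewards and invisible actions~\cite{BMS14}. The explicit encoding of the table matters only for the complexity bounds, through Lemma~\ref{lem:etr}.

We have also assumed that strategies depend on states alone. A deviator would gain nothing from remembering her own actions: given the history of states, the distribution of the next state would still be a mixture of the $\Tab(s,\alpha[A\mapsto a])$. The other players, however, could use such memory to correlate their actions. Our results do not cover that model, and we leave its decidability open. We also leave open the exact complexity for B\"uchi objectives with an unbounded number of players, which is \ER-hard and in \PSPACE.

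\end{document}
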